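\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pset}{\mathscr{P}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Sl}{\mathbf{S}}
\newcommand{\AF}{\mathfrak{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RM}{\mathcal{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\Norm}[1]{\left\Vert#1\right\Vert}

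\title{One Feedback Law for All Population Sizes:\\
Sharp Approximate Nash Equilibria for\\ Pure Jump Markov Games on a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how close to a Nash equilibrium $N$ players can come if they use one feedback law $\Gamma(t,x;\mu)$ which is Lipschitz continuous in the Wasserstein distance and does not depend on $N$. The states follow controlled pure jump dynamics on $[0,1]^d$ and start independently from a bounded density. For $d=1$ we construct a game with smooth data in which every such law leaves a Nash gap of order at least $1/N$. For $d\ge2$ this barrier disappears: for every large $L$ there is one $L$-Lipschitz law whose gap is at most $(C/L)^{dN/4}$ for all $N$. Examples in every dimension $d\ge 2$ show that, for large $N$, the gap cannot be pushed below $(c/L)^{dN}$. The upper bounds, including the matching bound $C/N$ for $d=1$, hold for Lipschitz data with a dominated, control-affine kernel and a strongly concave reward. For $d=2$ the dependence on the measure must satisfy an $N^{-1/2}$ sampling bound. We also require either a short horizon, or that sampling bound together with non-degenerate rates and a Lipschitz value function of the limiting game.
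\end{abstract}

\noindent 91A16, 60J76, 49Q22.

\noindent{\bf Keywords}: Mean-field games, pure jump Markov process, $\epsilon$-Nash equilibrium, lower bounds, Lipschitz extension.

\section{Introduction}

Mean-field game theory replaces a sequence of games, one for each number $N$ of players, by a single rule of behaviour. The rule tells a player what to do given the time, her own state and the distribution of the population. It makes no reference to $N$. Its quality is measured by the Nash gap, the most that one player can gain by abandoning the rule while the others keep to it.

The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, who bounded the gap by $CN^{-1/2}$. This order was obtained on finite state spaces in \cite{CF}. The order $1/N$ appears for smooth models in \cite{KLY} and for linear-quadratic ones in \cite{HY}. Dimension-free bounds are given in \cite{HHL}, and bounds uniform in the initial state in \cite{DT}. For pure jump dynamics on $\RR^d$, Basna, Hilbert and Kolokoltsov \cite{BHK} arrive at the order $N^{-1/(d+2)}$, plus a term for the error in the feedback. Their data are twice differentiable in the measure, but the optimal feedback is only Lipschitz continuous. The dimension enters when this feedback is projected onto a grid and mollified.

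All these results concern the rule supplied by the limiting game. In the present work we keep the class of rules singled out by \cite{BHK}, feedback laws which are Lipschitz continuous in the measure, and ask for the best one. A higher dimension turns out to help.

The states lie in $E=[0,1]^d$. For $\xb\in E^N$ let $\mu_{\xb}=\frac1N\sum_i\delta_{x_i}$. A player at $x$ who uses the control $u\in U$ in the environment $\mu$ moves according to the generator
\begin{equation}\label{gen}
 \Ab[t,x,\mu,u]h=\int_E\big(h(z)-h(x)\big)\,\nu(t,x,\mu,u,dz).
\end{equation}
The initial states are independent with law $\mu_0$, and player $i$ maximizes
\begin{equation}\label{payoff}
 \EE\Big[\int_0^TJ(t,X^i_t,\mu_{X_t},u^i_t)\,dt+V^T(X^i_T,\mu_{X_T})\Big].
\end{equation}
A \emph{feedback law} is a $U$-valued Borel function $\Gamma(t,x;\mu)$. It prescribes $u^i_t=\Gamma(t,X^i_{t-};\mu_{X_{t-}})$. We write $\epsilon_N(\Gamma)$ for the supremum of the gains in (\ref{payoff}) which player 1 can realize by switching to a predictable control based on the past of all players. Thus $\epsilon_N(\Gamma)$ is the least $\epsilon$ for which $\Gamma$ is an $\epsilon$-Nash equilibrium.

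Our lower bounds, Theorem \ref{lower}, apply to every law which is $L$-Lipschitz in $\mu$ for the Wasserstein distance. In explicit games we show that
\begin{equation}\label{introlower}
 \liminf_{N\to\infty}N\epsilon_N(\Gamma)>0\quad(d=1),\qquad
 \epsilon_N(\Gamma)\ge\Big(\frac{c}{1+L}\Big)^{dN}\ \text{ for large }N\quad(d\ge2).
\end{equation}
For $d\le2$ the data of the game are smooth, and affine in the measure. For $d\ge3$ the terminal reward is Lipschitz in the measure.

Theorem \ref{upper} shows that the difference between the two cases is real. Under Hypotheses A, B and C below, which the examples satisfy, there are Lipschitz laws $\Gamma$, with any sufficiently large constant $L$, such that for all $N\ge2$
\begin{equation}\label{introupper}
 \epsilon_N(\Gamma)\le\frac CN\quad(d=1),\qquad
 \epsilon_N(\Gamma)\le\Big(\frac{C}{L}\Big)^{dN/4}\quad(d\ge2).
\end{equation}
The best gap which can be guaranteed in this class is therefore of order $1/N$ on the line. From the plane on it is $\exp(-\Theta(N\log L))$, for large $L$ and $N\to\infty$. Under alternative (C2) of Hypothesis C we also show that the feedback of the limiting game has gap $O(1/N)$ in every dimension, and that this order is attained in every dimension.

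The hypotheses ask for Lipschitz data, a dominated kernel which is affine in $u$, a strongly concave reward, and a sampling bound which is automatic for $d\ne2$. In addition, either the horizon is short (C1), or the sampling error is $O(N^{-1/2})$, the rates are non-degenerate and the limiting game has a Lipschitz value function (C2). No derivative in the measure is used. Unlike \cite{BHK}, we work on a cube and sample the initial states from a bounded density. The laws in (\ref{introupper}) are built from the equilibria of all the finite games, so we make no claim that they are cheap to compute.

The mechanism is the following. Let $N<M$ and $\ell=\min\{N,M-N\}$. We prove that the exact equilibrium feedbacks for $N$ and for $M$ players agree, up to a Lipschitz term, within $C\ell^{1-1/\max\{d,2\}}/N$. On the other hand, outside a set of exponentially small volume, an empirical measure of $M$ points has distance at least $c\,\ell^{1-1/d}/N$ from \emph{every} empirical measure of $N$ points. For $d\ge2$ the two quantities match for all $N$ and $M$, so the equilibria, restricted to the good configurations, are pieces of one Lipschitz function. For $d=1$ they do not match, and the example shows that this cannot be repaired.

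The closest earlier work on the exact equilibria compares them with the limiting game. This is done for short horizons in \cite{GMS}, through a smooth solution of the master equation in \cite{CDLL,BC,CP}, and for Lipschitz data in \cite{MZ}. From \cite{CDLL} we take the idea of inserting a regular approximate solution into the Nash system. Estimates on that system which are uniform in $N$ are proved for diffusions under semimonotonicity in \cite{CR,JM}. Extending a symmetric function of $N$ variables to all measures is a device of Lions, see \cite{Car}, who applies it for each $N$ separately. We know of no earlier result which joins all $N$ in one Lipschitz law, or which bounds the gap of all such laws from below.

Section 2 fixes the notation and the assumptions on the dynamics. Section 3 contains estimates for the $N$-player propagators. In Section 4 we study the exact equilibria and their dependence on $N$. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Three geometric lemmas on empirical measures are collected in the Appendix.

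\section{Preliminary Results}

The cube $E$ carries the maximum norm, and $|B|$ denotes the Lebesgue measure of a set $B$. The control set $U\subset\RR^m$ is non-empty, compact and convex, and $\RR^m$ carries the Euclidean norm. We write $\Norm{f}$ for the supremum norm, $(f,\mu)=\int f\,d\mu$, and $\Norm{\mu}^*=\sup_{\Norm f\le1}|(f,\mu)|$. The set $\pset$ of probability measures on $E$ is equipped with the Wasserstein distance
\[
 W(\mu,\eta)=\sup_{\Lip f\le1}(f,\mu-\eta)\le\Norm{\mu-\eta}^*.
\]
On $[0,T]\times E\times\pset$ we use the metric $\varrho=|t-s|+|x-y|+W(\mu,\eta)$. A Lipschitz feedback law is one which is Lipschitz for $\varrho$.

The data may depend on the measure through a weaker distance. Fix a set $\FF$ of $1$-Lipschitz functions and put $\Norm{\mu-\eta}_\FF=\sup_{f\in\FF}|(f,\mu-\eta)|\le W(\mu,\eta)$. Throughout, $K\ge1$ is a fixed constant.

\begin{definition}
The set $\FF$ has sampling exponent $\alpha$ if for all $n$ and all independent $E$-valued random variables $\xi_1,\dots,\xi_n$
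\[
 \EE\Big\Vert\frac1n\sum_{i=1}^n\big(\delta_{\xi_i}-\mathrm{Law}(\xi_i)\big)\Big\Vert_\FF\le Kn^{-\alpha}.
\]
\end{definition}

\noindent{\bf Hypothesis A}
\begin{itemize}
\item[(A1)] For $u\in U$ the kernel $\nu$ is non-negative and has the form $\nu=\nu_0+\sum_{a=1}^mu_a\nu_a$, where the $\nu_a(t,x,\mu,dz)$ are signed kernels with $\Norm{\nu_a}^*\le K$.
\item[(A2)] For $0\le a\le m$,
\begin{align*}
 \Norm{\nu_a(t,x,\mu)-\nu_a(s,x,\eta)}^*&\le K\big(|t-s|+\Norm{\mu-\eta}_\FF\big),\\
 |(f,\nu_a(t,x,\mu)-\nu_a(t,y,\mu))|&\le K(\Norm f+\Lip f)\,|x-y|.
\end{align*}
\item[(A3)] The law $\mu_0$ has a density bounded by $K$. There is a kernel $q$ with $\nu(t,x,\mu,u,\cdot)\le q(x,\cdot)$, $q(x,E)\le K$, and $\int_Eq(x,B)\,dx\le K|B|$ for all Borel sets $B$.
\item[(A4)] $\FF$ has sampling exponent $\alpha:=1/\max\{d,2\}$.
\end{itemize}

\begin{remark}\label{sampling}
Condition (A3) admits singular kernels, such as reflections, so the dynamics need not be smoothing.

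For $d\neq2$, condition (A4) holds, with $K$ large enough, for the set of all $1$-Lipschitz functions. Indeed, the classical proofs, by distribution functions for $d=1$ and by dyadic cubes for $d\ge3$ \cite{Du,FG}, use only that the number of points in a set has variance at most its mean. For $d=2$, condition (A4) is a restriction.

In any dimension the exponent $1/2$ holds for finite sets $\FF$. It also holds for bounded subsets of the Sobolev space $H^s(E)$, $s>d/2$, because Dirac measures are bounded in the dual Hilbert space. For $d\le3$ this includes the dual norm of $C^2$.
\end{remark}

The letter $C$ denotes constants which depend on $d,m,K,U,T$. In Sections 3 and 6 they may also depend on the Lipschitz constant of the feedback at hand. They never depend on the number of players, which is always at least two.

\section{Propagators for $N$ Players}

Hypothesis A is in force. Let $\xb^{l,z}$ be the vector $\xb$ with $x_l$ replaced by $z$, and put $\Delta_lf(\xb,z)=f(\xb^{l,z})-f(\xb)$. Given Borel controls $\gamma^l(t,\xb)$, $1\le l\le N$, we set
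\[
 k_l(t,\xb)=\nu(t,x_l,\mu_{\xb},\gamma^l(t,\xb)),\qquad
 \Ab_lf=\int\Delta_lf\,k_l(dz),\qquad
 \AF^N=\sum_l\Ab_l,
\]
and $\DD=\partial_t+\AF^N$. We often suppress $t$, and equations involving $\partial_t$ are understood in integrated form. The Markov process $X$ generated by $\AF^N$ satisfies Dynkin's formula
\[
 f(t,\xb)=\EE_{t,\xb}\Big[f(s,X_s)-\int_t^s\DD f(r,X_r)\,dr\Big].
\]

We shall repeatedly freeze one player. Fix $j$ and $y\in E$, and write $\xb'=\xb^{j,y}$ and $f'(\xb)=f(\xb')$. Since $\Ab_jf'=0$,
\begin{equation}\label{freeze}
\begin{split}
 \DD f'(\xb)&=\DD f(\xb')-\Ab_jf(\xb')+\RM f(\xb),\\
 \RM f(\xb)&:=\sum_{l\ne j}\int\Delta_lf(\xb',z)\,[k_l(\xb)-k_l(\xb')](dz).
\end{split}
\end{equation}

\begin{lemma}\label{linear}
Let $\DD f=-g$, and suppose that $\Norm{k_l(t,\xb)-k_l(t,\xb^{j,y})}^*\le\lambda(t)/N$ whenever $l\ne j$. Then
\begin{equation}\label{infl}
 \Norm{\Delta_jf(t)}\le\Norm{\Delta_jf(T)}+\int_t^T\Big(\Norm{\Delta_jg}+C\Norm{\Delta_jf}+\frac\lambda N\sum_l\Norm{\Delta_lf}\Big)ds.
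\end{equation}
If $\lambda\le C$, then $\Norm{\Delta_jf(t)}\le C(c_j+\frac1N\sum_lc_l)$, where $c_j=\Norm{\Delta_jf(T)}+\sup_s\Norm{\Delta_jg(s)}$.
\end{lemma}

\begin{proof}
Dynkin's formula for $f'-f$ and (\ref{freeze}) give (\ref{infl}). Apply Gronwall's lemma first to the sum over $j$ and then to each $j$.
\end{proof}

In the next two lemmas all players use a Lipschitz feedback law $\Gamma$, the process $X$ starts from $(t,\xb)$, and $k(s,x,\mu)=\nu(s,x,\mu,\Gamma(s,x;\mu))$. The first lemma is the usual coupling with independent particles, cf.\ \cite{Sz}.

\begin{lemma}\label{coupling}
Let $\bar X^1,\dots,\bar X^N$ be independent jump processes started from $(t,\xb)$, with a common bounded kernel $\bar k(s,x)$. Suppose that $\EE\Norm{k(s,x,\mu_{\bar X_s})-\bar k(s,x)}^*\le\delta$ for all $s,x$. Then there is a coupling with $\PP(X^j_s\ne\bar X^j_s)\le C(\delta+1/N)$ for all $j,s$.
\end{lemma}

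\begin{proof}
Until they separate, let $X^j$ and $\bar X^j$ jump together according to the minimum of their two kernels. Let $\psi(s)$ be the maximum over $j$ of the probability of separation by time $s$. The rate of separation is at most
\[
 \Norm{k(s,\bar X^j_s,\mu_{X_s})-\bar k(s,\bar X^j_s)}^*.
\]
Replacing $\mu_{X_s}$ by $\mu_{\bar X_s}$ changes its expectation by at most $C\psi(s)$. Replacing the $j$-th atom of $\mu_{\bar X_s}$ by an independent copy changes it by at most $C/N$. The resulting expectation is at most $\delta$, by independence. Gronwall's lemma completes the proof.
\end{proof}

For a set $I$ of indices we write $\mu^I_{\xb}$ for the empirical measure of $(x_i)_{i\in I}$.

\begin{lemma}\label{subgroup}
If $I$ has $\ell\ge1$ elements, then for $t\le s\le T$
\[
 \EE\Norm{\mu^I_{X_s}-\mu_{X_s}}_\FF\le C\big(W(\mu^I_{\xb},\mu_{\xb})+\ell^{-\alpha}\big).
\]
\end{lemma}

\begin{proof}
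For a kernel $\bar k$ with associated independent processes $\bar X^j$, put $\Psi\bar k(s,x)=\EE\,k(s,x,\mu_{\bar X_s})$. Coupling the processes for two kernels gives
\[
 \sup_x\Norm{\Psi\bar k_1(s,x)-\Psi\bar k_2(s,x)}^*\le C\int_t^s\sup_x\Norm{\bar k_1(r,x)-\bar k_2(r,x)}^*dr.
\]
Hence Picard iteration yields a fixed point $\bar k$. If $\bar Y$ is an independent copy of $\bar X$, then
\[
 \EE\Norm{k(s,x,\mu_{\bar X_s})-\bar k(s,x)}^*\le C\,\EE\Norm{\mu_{\bar X_s}-\mu_{\bar Y_s}}_\FF+C\,\EE|\Gamma(s,x;\mu_{\bar X_s})-\Gamma(s,x;\mu_{\bar Y_s})|.
\]
The first term is $O(N^{-\alpha})$ by (A4). The second is $O(N^{-1/2})$ by the Efron--Stein inequality. By Lemma \ref{coupling} it therefore suffices to prove the assertion for $\bar X$.

By (A4), $\mu^I_{\bar X_s}$ and $\mu_{\bar X_s}$ are at expected $\FF$-distance at most $K\ell^{-\alpha}$ from their means. These means are $\mu^I_{\xb}\Lambda^{t,s}$ and $\mu_{\xb}\Lambda^{t,s}$, where $\Lambda$ is the propagator of $\bar k$. The kernel $\bar k$ inherits the second bound in (A2), with a constant $C$. So its generator, and hence $\Lambda^{t,s}$, is bounded for the norm $\Norm f+\Lip f$. By duality the two means are at Wasserstein distance at most $CW(\mu^I_{\xb},\mu_{\xb})$.
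\end{proof}

\section{Optimal Control for $N$ Players}

\noindent{\bf Hypothesis B}
\begin{itemize}
\item[(B1)] $J$ is differentiable in $u$. The functions $J$, $\nabla_uJ$ and $V^T$ are bounded by $K$ and $K$-Lipschitz in all arguments, the distance of measures being $\Norm\cdot_\FF$.
\item[(B2)] The function $u\mapsto J(t,x,\mu,u)+|u|^2/(2K)$ is concave.
\end{itemize}

For $\xi=(t,x,\mu)$, $p\in\RR^m$ and a bounded function $h$ on $E$ we define
\[
 \hat u(\xi,p)=\argmax_{u\in U}\big(J(\xi,u)+u\cdot p\big),\qquad
 \Sl[\xi]h=\Big(\int(h(z)-h(x))\,\nu_a(\xi,dz)\Big)_{1\le a\le m}.
\]
We call $\Sl[\xi]h$ the slope of $h$. The Hamiltonian $H(\xi,h)=\max_u(J(\xi,u)+\Ab[\xi,u]h)$ is attained at $\hat u(\xi,\Sl[\xi]h)$. By strong concavity $\hat u$ is Lipschitz in all arguments, again for $\Norm\cdot_\FF$. Hypothesis A gives, for $\tilde\xi=(s,y,\eta)$,
\begin{equation}\label{slope}
 |\Sl[\xi]h-\Sl[\tilde\xi]\tilde h|\le C\Vert h-\tilde h\Vert+C\Norm h\big(|t-s|+\Norm{\mu-\eta}_\FF\big)+C(\Norm h+\Lip h)|x-y|.
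\end{equation}
The same bound holds for $\Ab[\xi,u]h$ with $u$ fixed.

The Nash system for the functions $v^i=v^{N,i}$ on $[0,T]\times E^N$ reads
\begin{equation}\label{nash}
 \DD v^i+J(t,x_i,\mu_{\xb},\gamma^i)=0,\qquad v^i(T,\xb)=V^T(x_i,\mu_{\xb}).
\end{equation}
Here $\DD$ is formed with the controls
\[
 \gamma^i=\hat u(t,x_i,\mu_{\xb},p^i),\qquad p^i=\Sl[t,x_i,\mu_{\xb}]h^i,\qquad h^i(t,\xb)=\big(z\mapsto v^i(t,\xb^{i,z})\big).
\]
This is an ordinary differential equation in $C(E^N)^N$ with a locally Lipschitz right-hand side. Dynkin's formula gives $|v^i|\le K(1+T)$, so there is a unique global solution. By uniqueness it is equivariant under permutations of the players.

Put $\Theta(u)=J(t,x_1,\mu_{\xb},u)+u\cdot p^1$. If the players start from $(t,\xb)$ and use any predictable controls $u^l$, then by Dynkin's formula the payoff of player 1 equals
\begin{equation}\label{verify}
 v^1(t,\xb)+\EE\int_t^T\Big(\Theta(u^1)-\Theta(\gamma^1)+\sum_{l\ne1}\sum_{a=1}^m(u^l_a-\gamma^l_a)\int\Delta_lv^1\,\nu_a(s,X^l_s,\mu_{X_s},dz)\Big)ds.
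\end{equation}
Since $\gamma^1$ maximizes $\Theta$, the profile $(\gamma^i)$ is an exact Nash equilibrium.

\medskip
\noindent{\bf Hypothesis C.} At least one of the following two conditions holds.
\begin{itemize}
\item[(C1)] $T\le T_0$, where $T_0=T_0(d,m,K,U)\in(0,1]$ is fixed in the proof of Proposition \ref{influence}.
\item[(C2)] $\FF$ has sampling exponent $1/2$, and $|\nu_a(\xi,\cdot)|\le K\nu(\xi,u,\cdot)$ for $1\le a\le m$ and all $\xi,u$. Moreover there is a function $V(t,x,\mu)$, bounded by $K$ and $K$-Lipschitz for $\varrho$, with $V(T,\cdot)=V^T$ and with the following consistency property. Put
\[
 P_\infty(t,x,\mu)=\Sl[t,x,\mu]V(t,\cdot,\mu),\qquad\Gamma_\infty(\xi)=\hat u(\xi,P_\infty(\xi)).
\]
Then along the solution of the kinetic equation $\dot\mu_s=\Ab^*[s,\mu_s,\Gamma_\infty(s,\cdot\,;\mu_s)]\mu_s$, started at any time from any measure in $\pset$,
\[
 \frac d{ds}V(s,x,\mu_s)+H\big(s,x,\mu_s,V(s,\cdot,\mu_s)\big)=0.
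\]
\end{itemize}

Thus $\Gamma_\infty$ is the equilibrium feedback of the limiting game. Hypotheses A, B and C are assumed from here to the end of Section 5. We first bound the influence of one opponent on the value.

\begin{proposition}\label{influence}
For $j\ne i$ we have $\Norm{\Delta_jv^i}\le C/N$. Under {\rm(C2)} we also have
\begin{equation}\label{half}
 |v^i(t,\xb)-V(t,x_i,\mu_{\xb})|\le CN^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\beta(t)=1+N\max_{i\ne j}\Norm{\Delta_jv^i(t)}$, a continuous function. By (\ref{slope}) and the bound on $v^i$,
\begin{equation}\label{beta}
 \Norm{\Delta_j\gamma^l}\le C\beta/N\quad(l\ne j),\qquad\sum_l\Norm{\Delta_lv^i}\le C\beta.
\end{equation}
Inequality (\ref{infl}) gives $\beta(t)\le C_1+C_1\int_t^T\beta^2ds$, where $C_1\ge1$ does not depend on $T\le1$. So $\beta\le2C_1$ if $T\le T_0:=1/(2C_1^2)$. This settles the case (C1). We now assume (C2).

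\emph{Step 1. The payoffs under $\Gamma_\infty$.}
Let $\mu_s$ solve the kinetic equation with $\mu_t=\mu_{\xb}$. Let $\Lambda$ be the linear propagator of the kernel $\bar k(s,x)=\nu(s,x,\mu_s,\Gamma_\infty(s,x;\mu_s))$. For $r\ge t$ and $\eta\in\pset$ put
\[
 \eta_s=\eta\Lambda^{r,s},\qquad\chi(s)=\Norm{V(s,\cdot,\eta_s)-V(s,\cdot,\mu_s)}.
\]
In the norm $\Norm\cdot^*$, the velocity $\dot\eta_s$ differs by at most $C(\chi(s)+\Norm{\eta_s-\mu_s}_\FF)$ from the velocity of the kinetic solution started at $(s,\eta_s)$. Since $V$ is Lipschitz, $\frac d{ds}V(s,x,\eta_s)$ equals $-H(s,x,\eta_s,V(s,\cdot,\eta_s))$ up to an error of the same size, for almost every $s$. We subtract the equation for $V(s,x,\mu_s)$ and apply Gronwall's lemma to get
\[
 \chi(r)\le C\Norm{\eta_T-\mu_T}_\FF+C\int_r^T\Norm{\eta_s-\mu_s}_\FF ds.
\]
Let the $\bar X^j$ be independent with kernel $\bar k$, started from $(t,\xb)$, and take $\eta=\mu_{\bar X_r}$. Then $\eta_s=\EE[\mu_{\bar X_s}\mid\bar X_r]$ and $\mu_s=\EE\mu_{\bar X_s}$. Jensen's inequality and the sampling bound give $\EE\chi(r)\le CN^{-1/2}$. Hence
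\[
 \EE\sup_x|\Gamma_\infty(r,x;\mu_{\bar X_r})-\Gamma_\infty(r,x;\mu_r)|\le CN^{-1/2},
\]
and Lemma \ref{coupling} applies with $\delta=CN^{-1/2}$. Now $V(t,x_i,\mu_{\xb})$ is the expected payoff of $\bar X^i$ in the environment $(\mu_s)$. So the payoff $\tilde v^i(t,\xb)$ of player $i$, when all players use $\Gamma_\infty$, satisfies
\[
 |\tilde v^i(t,\xb)-V(t,x_i,\mu_{\xb})|\le CN^{-1/2}.
\]
Lemma \ref{linear} gives in addition $\Norm{\Delta_j\tilde v^i}\le C/N$ for $j\ne i$.

\emph{Step 2. Comparison with the equilibrium.}
Put $w^i=v^i-\tilde v^i$, so that $w^i(T)=0$. By Step 1 and (\ref{slope}),
\[
 |\gamma^l-\Gamma_\infty(t,x_l;\mu_{\xb})|\le C\big(\max_i\Vert w^i(t)\Vert+N^{-1/2}\big).
\]
As $\sum_l\Norm{\Delta_l\tilde v^i}\le C$, the same bound holds for $|\DD w^i|$, where $\DD$ belongs to the Nash equilibrium. Gronwall's lemma yields
\begin{equation}\label{w}
 |w^i|+|\DD w^i|\le CN^{-1/2}.
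\end{equation}
This proves (\ref{half}) and the preliminary bound $\beta\le C\sqrt N$.

\emph{Step 3. An energy estimate.}
Fix $i\ne j$ and $y$, write $w=w^i$, and use the notation of (\ref{freeze}). Put
\[
 \QQ(\xb)=\sum_l\int(\Delta_lw'(\xb,z))^2\,k_l(\xb,dz).
\]
Let $l\ne j$. By (\ref{beta}) and $|\nu_a|\le K\nu$, the difference $k_l(\xb)-k_l(\xb')$ is the sum of a measure bounded in absolute value by $C\beta N^{-1}k_l(\xb)$ and a measure of norm at most $C/N$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{Rw}
 |\RM w|\le\frac{C\beta}N\big(1+\sqrt{N\QQ}\big).
\end{equation}
Together with (\ref{freeze}), (\ref{w}) and $\beta\le C\sqrt N$, this shows that $|\DD w'|\le C(N^{-1/2}+\sqrt\QQ)$. Therefore
\[
 \DD\big((w')^2\big)=2w'\DD w'+\QQ\ge\QQ/2-C/N,
\]
and Dynkin's formula gives $\EE_{t,\xb}\int_t^T\QQ(s,X_s)\,ds\le C/N$ for every $(t,\xb)$.

Since $|\RM\tilde v^i|\le C\beta/N$, it follows from (\ref{freeze}) and (\ref{beta}) that $|\DD((v^i)'-v^i)|$ also obeys the bound (\ref{Rw}). Dynkin's formula and the Cauchy--Schwarz inequality now give, for $0\le s-t\le1$,
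\[
 \beta(t)\le\beta(s)+C\sqrt{s-t}\,\max_{[t,s]}\beta.
\]
So $\beta$ at most doubles, backwards in time, over intervals of a fixed length. As $\beta(T)\le C$, the proof is complete.
\end{proof}

Let $Z_N=\{(t,x_i,\mu_{\xb}):t\in[0,T],\ \xb\in E^N,\ 1\le i\le N\}$.

\begin{lemma}\label{lipschitz}
We have $\Lip h^i(t,\xb)\le C$, and for $\xb,\yb\in E^N$ and all $i,j$
\begin{equation}\label{hlip}
 \Norm{h^i(t,\xb)-h^j(s,\yb)}\le C\big(|t-s|+W(\mu_{\xb},\mu_{\yb})+|x_i-y_j|/N\big).
\end{equation}
Consequently $p^i(t,\xb)=P_N(t,x_i,\mu_{\xb})$ for a $C$-Lipschitz function $P_N$ on $Z_N$.
\end{lemma}

\begin{proof}
Put $\theta_{ij}=1$ for $i=j$ and $\theta_{ij}=1/N$ otherwise. Let $\lambda(t)\ge1$ be the least number such that $v^i(t,\cdot)$ is $\lambda(t)\theta_{ij}$-Lipschitz in $x_j$ for all $i,j$. For fixed $N$ the function $\lambda$ is bounded. Indeed, on bounded sets the right-hand side of the differential equation (\ref{nash}) has a spatial Lipschitz constant which grows at most linearly with that of its argument, so the Euler approximations are uniformly Lipschitz.

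Let $\xb'=\xb^{j,y}$ and $\delta=|x_j-y|$. By (\ref{slope}), $|\gamma^l(\xb)-\gamma^l(\xb')|\le C\lambda\theta_{lj}\delta$ for all $l$. If $J^i$ denotes the running reward in (\ref{nash}), then (\ref{freeze}) gives
\[
 (\DD-\Ab_j)\big((v^i)'-v^i\big)=[J^i(\xb)-J^i(\xb')]+[\Ab_jv^i(\xb)-\Ab_jv^i(\xb')]+\RM v^i.
\]
Each of the three terms is at most $C\lambda\theta_{ij}\delta$ in absolute value. This is clear for the first. For the second, note that $z\mapsto v^i(\xb^{j,z})$ has Lipschitz constant at most $\lambda\theta_{ij}$ and, by Proposition \ref{influence}, oscillation at most $C\theta_{ij}$. The change of the control is multiplied only by the oscillation. For the third, use $\sum_l\Norm{\Delta_lv^i}\le C$.

The process generated by $\AF^N-\Ab_j$ keeps $x_j$, and hence $\delta$, fixed. Dynkin's formula for this process yields $\lambda(t)\le C+C\int_t^T\lambda\,ds$, so $\lambda\le C$. Moreover $|\partial_tv^i|\le C$ by (\ref{nash}) and Proposition \ref{influence}.

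Finally, the empirical measures of the opponents of $i$ in $\xb$ and of $j$ in $\yb$ are at distance at most $(NW(\mu_{\xb},\mu_{\yb})+|x_i-y_j|)/(N-1)$. Matching the opponents optimally proves (\ref{hlip}). The last assertion follows from (\ref{slope}).
\end{proof}

By McShane's theorem \cite{McS}, a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extending the components of $P_N$, we see that each equilibrium is generated by a $C$-Lipschitz feedback law. This law still depends on $N$, and the next result measures by how much.

\begin{proposition}\label{cross}
Let $2\le N<M$ and $\ell=\min\{N,M-N\}$. For $\xi\in Z_N$ and $\zeta\in Z_M$,
\[
 |P_N(\xi)-P_M(\zeta)|\le C\Big(\varrho(\xi,\zeta)+\frac{\ell^{1-\alpha}}N\Big).
\]
\end{proposition}

\begin{proof}
For $\yb\in E^M$ let $\yb^-=(y_1,\dots,y_N)$, and put
\[
 f(t,\yb)=v^{M,1}(t,\yb)-v^{N,1}(t,\yb^-),\qquad
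 \omega(t,\yb)=\sup_z|f(t,\yb^{1,z})|,\qquad
 \sigma(\yb)=\Norm{\mu_{\yb}-\mu_{\yb^-}}_\FF.
\]
By (\ref{hlip}), $\Norm{h^{M,l}(t,\yb)-h^{N,l}(t,\yb^-)}\le\omega+C/N$ for every $l\le N$. So the controls of player $l$ in the two games differ by at most $C(\omega+\sigma+1/N)$, and so do her kernels. Let $\DD$ and the process $Y$ belong to the $M$-player equilibrium. Subtracting the two Nash systems and using $\sum_l\Norm{\Delta_lv^{N,1}}\le C$, we get
\[
 |\DD f|\le C(\omega+\sigma+1/N).
\]
The same bound holds for $f'(\yb)=f(\yb^{1,z})$, uniformly in $z$. This follows from (\ref{freeze}), since $\omega$ does not depend on $y_1$, $\sigma(\yb')\le\sigma(\yb)+2/N$, $|\Ab_1f|\le C\omega$ and $|\RM f|\le C/M$. We apply Dynkin's formula to $f'$ and take the supremum over $z$:
\[
 \omega(t,\yb)\le C\,\EE_{t,\yb}\Big[\sigma(Y_T)+\frac1N+\int_t^T\big(\omega(s,Y_s)+\sigma(Y_s)\big)ds\Big].
\]
The Markov property and Gronwall's lemma for $s\mapsto\EE_{t,\yb}\,\omega(s,Y_s)$ give
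\begin{equation}\label{omega}
 \omega(t,\yb)\le C\sup_{t\le s\le T}\EE_{t,\yb}\,\sigma(Y_s)+C/N.
\end{equation}

Let $I$ be one of the sets $\{1,\dots,N\}$ and $\{N+1,\dots,M\}$ which has $\ell$ elements. In either case
\[
 \mu_{\yb^-}-\mu_{\yb}=\pm\frac\ell N\big(\mu^I_{\yb}-\mu_{\yb}\big).
\]
Now let $\zeta=(t,y_j,\mu_{\yb})$ and $\xi=(s,x_i,\mu_{\xb})$. By Lemma \ref{thinning} we may number the entries of $\yb$ so that $W(\mu^I_{\yb},\mu_{\yb})\le C\ell^{-1/d}\le C\ell^{-\alpha}$. Lemma \ref{subgroup}, applied to $Y$, and (\ref{omega}) then give
\[
 \omega(t,\yb)+W(\mu_{\yb^-},\mu_{\yb})\le C\ell^{1-\alpha}/N.
\]
Using (\ref{hlip}) in both games, we obtain $\Norm{h^{M,j}(t,\yb)-h^{N,i}(s,\xb)}\le C(\varrho(\xi,\zeta)+\ell^{1-\alpha}/N)$. The assertion follows from (\ref{slope}).
\end{proof}

\section{One Feedback Law for All $N$: $\epsilon$-Nash Equilibrium}

Let the players $2,\dots,N$ use a feedback law $\Gamma$. The best-response value $\hat v(t,\xb)$ of player 1 is the bounded Borel solution of her HJB equation, obtained by Picard iteration; see \cite{Pl}. We define its slope $\hat p$, the optimal control $\hat\gamma$ and the function $\hat\Theta$ from $\hat v$ as $p^1$, $\gamma^1$ and $\Theta$ were defined from $v^1$. Dynkin's formula gives
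\begin{equation}\label{regret}
 \epsilon_N(\Gamma)=\EE\int_0^T\big(\hat\Theta(\hat\gamma)-\hat\Theta(\Gamma(t,X^1_t;\mu_{X_t}))\big)\,dt,
\end{equation}
where $X$ is the process in which \emph{all} players use $\Gamma$.

\begin{lemma}\label{quadratic}
Let $\Gamma(\xi)=\hat u(\xi,P(\xi))$, where $P$ is Borel and $|P-P_N|\le\delta$ on $Z_N$. Then $\epsilon_N(\Gamma)\le C\delta^2$.
\end{lemma}

\begin{proof}
The controls of the opponents are within $C\delta$ of the $\gamma^l$. By (\ref{verify}) and Proposition \ref{influence}, $|\hat v-v^1|\le C\delta$. Hence $|\hat p-P|\le C\delta$ and $|\hat\gamma-\Gamma|\le C\delta$. Since $\Gamma$ maximizes $J+u\cdot P$, the integrand in (\ref{regret}) is at most $(\hat p-P)\cdot(\hat\gamma-\Gamma)$.
\end{proof}

\begin{theorem}\label{upper}
Assume Hypotheses A, B and C. There are constants $L_0$ and $C$, depending only on $d,m,K,U,T$, such that the following holds.

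i) If $d\ge2$, then for every $L\ge L_0$ there is an $L$-Lipschitz feedback law $\Gamma$ with
\[
 \epsilon_N(\Gamma)\le(L_0/L)^{dN/4}\qquad\text{for all }N\ge2.
\]

ii) If $d=1$, there is an $L_0$-Lipschitz feedback law $\Gamma$ with $\epsilon_N(\Gamma)\le C/N$ for all $N\ge2$.

iii) Under {\rm(C2)}, in every dimension, $\epsilon_N(\Gamma_\infty)\le C/N$ for all $N\ge2$.
\end{theorem}

\begin{proof}
i) Let $0<\kappa\le1$, and let $\Sigma_N\subset E^N$ be the set of $\kappa$-spread configurations of Definition \ref{spread}. Let $Z_N^\kappa$ be the part of $Z_N$ coming from $\xb\in\Sigma_N$. By Lemma \ref{separation}, for $N<M$, $\xi\in Z^\kappa_N$ and $\zeta\in Z^\kappa_M$,
\[
 \varrho(\xi,\zeta)\ge\frac\kappa{4d}\,\frac{\ell^{1-1/d}}N.
\]
In particular the sets $Z^\kappa_N$ are disjoint. Since $\alpha=1/d$, Lemma \ref{lipschitz} and Proposition \ref{cross} show that the function which equals $P_N$ on $Z^\kappa_N$ for every $N$ is $C/\kappa$-Lipschitz on their union. Extend it componentwise to a Lipschitz function $P$ on $[0,T]\times E\times\pset$, and put $\Gamma(\xi)=\hat u(\xi,P(\xi))$. This law is $C_2/\kappa$-Lipschitz, with $C_2$ independent of $\kappa$. For every $N$ it prescribes the exact equilibrium controls on $\Sigma_N$.

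It remains to see that $\Sigma_N$ is rarely left, whatever the players do. Let $q^N$ be the sum over $l$ of the kernels $q$ acting on the $l$-th coordinate. Under any predictable controls the law $\pi_t$ of $X_t$ satisfies $\pi_t\le\pi_0+\int_0^t\pi_sq^Nds$. By iteration and (A3),
\[
 \pi_t\le\sum_{n\ge0}\frac{t^n}{n!}\,\pi_0(q^N)^n\le(Ke^{KT})^N\,d\xb.
\]
Let the opponents use $\Gamma$. The integrand in (\ref{verify}) is bounded by $C$ in absolute value. On $\Sigma_N$ it is non-positive, and it vanishes there if player 1 uses $\Gamma$ too. With Lemma \ref{volume} we conclude that
\[
 \epsilon_N(\Gamma)\le C(Ke^{KT})^N|E^N\setminus\Sigma_N|\le C(Ke^{KT})^N(2^{12}\kappa)^{dN/4}.
\]
Take $\kappa=C_2/L$ and $L_0$ large enough.

ii) Here $\ell^{1-\alpha}/N\le N^{-1/2}$. Hence, for all $N$ and $M$,
\[
 |P_N(\xi)-P_M(\zeta)|\le C_3\big(\varrho(\xi,\zeta)+N^{-1/2}+M^{-1/2}\big).
\]
Define, componentwise,
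\[
 P(\zeta)=\inf_{N\ge2}\ \inf_{\xi\in Z_N}\big(P_N(\xi)+C_3N^{-1/2}+C_3\varrho(\xi,\zeta)\big).
\]
Each component is $C_3$-Lipschitz, and on $Z_M$ it is within $C_3M^{-1/2}$ of the corresponding component of $P_M$. Apply Lemma \ref{quadratic}.

iii) By (\ref{half}) and (\ref{slope}), $|P_\infty-P_N|\le CN^{-1/2}$ on $Z_N$. Apply Lemma \ref{quadratic} again.
\end{proof}

\begin{remark}
Under (C2), and for $L_0$ large enough, the law in i) satisfies $\Gamma(t,x;\mu)=\Gamma_\infty(t,x;\mu)$ whenever $\mu$ has a density bounded by $Ke^{KT}$ and $x\in\operatorname{supp}\mu$. Indeed, by Lemma \ref{volume} and the Borel--Cantelli lemma, samples from $\mu$ are eventually $\kappa$-spread, and we can pass to the limit by (\ref{half}). So the two laws prescribe the same behaviour along the mean-field equilibrium started from $\mu_0$.
\end{remark}

\begin{remark}
Suppose that (\ref{half}) holds with $C/N$ in place of $CN^{-1/2}$ for a Lipschitz function $V$. This is the estimate which a smooth solution of the master equation provides in \cite{CDLL,BC,CP}. Then Proposition \ref{cross} holds with $1/N$ in place of $\ell^{1-\alpha}/N$, and the proof of i) works for $d=1$ as well. An obstruction on the line must therefore exploit a lack of smoothness, such as the one met in \cite{BHK}. In the first example below it is produced by the boundary of $U$ alone.
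\end{remark}

\section{Lower Bounds for the $\epsilon$-Nash Equilibrium}

Let $e_k(x)=\cos(2\pi kx^{(1)})$, where $x^{(1)}$ is the first coordinate of $x\in E$. Fix a compact convex set $U\subset\RR^2$ with smooth boundary such that
\[
 [0,1]\times[-1,1]\subset U\subset[0,2]\times[-2,2].
\]
We take for $\mu_0$ the Lebesgue measure, and
\begin{equation}\label{example}
\begin{split}
 \nu(u,dz)&=\big(1+\tfrac18u_1e_2(z)+\tfrac18u_2e_3(z)\big)\,dz,\\
 J(\mu,u)&=u_1(e_1,\mu)-\tfrac12|u|^2,\qquad V^T(x,\mu)=e_3(x)F(\mu).
\end{split}
\end{equation}
Here $T\le1$, and $F$ is Lipschitz with $|F|\le1$. Every player jumps at rate one, and the density of her new position lies in $[\frac12,\frac32]$. The means of $e_1$, $e_2$, $e_3$ under $\nu(u)$ are $0$, $u_1/16$, $u_2/16$. We use two choices of $T$ and $F$.

\medskip
\noindent{\bf Game I} (any $d$). Let $T=1$ and $F(\mu)=(e_2,\mu)$. The data are smooth, and affine in the measure. Hypotheses A, B and (C2) hold with $\FF=\{e_1/(2\pi),e_2/(4\pi)\}$ and
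\begin{align*}
 G_\infty(t,\mu)&=e^{t-1}\big((e_2,\mu)+\tfrac{1-t}{16}(e_1,\mu)_+\big),\\
 V(t,x,\mu)&=e^{t-1}e_3(x)G_\infty+\tfrac14\big(1-e^{2(t-1)}\big)\big((e_1,\mu)_+^2+G_\infty^2/256\big),\\
 \Gamma_\infty(t,x;\mu)&=\big((e_1,\mu)_+,\ \tfrac1{16}e^{t-1}G_\infty\big).
\end{align*}
To check consistency, note that $e^s(e_1,\mu_s)$ and $G_\infty(s,\mu_s)$ are constant along the kinetic equation.

\medskip
\noindent{\bf Game II} ($d\ge3$). Let $T=T_0$ and
\[
 F(\mu)=\sup_{f\in\mathcal G}\Big((f,\mu)-2\int_Ef\,dx\Big),
\]
where $\mathcal G$ consists of the non-negative $1$-Lipschitz functions which vanish on $\{x^{(1)}\le\frac12\}$. Then $0\le F\le\frac12$ and $F$ is $1$-Lipschitz. Hypotheses A, B and (C1) hold with $\Norm{\mu-\eta}_\FF=W(\mu,\eta)$.

\medskip
From now on $\Gamma=(\Gamma_1,\Gamma_2)$ is an arbitrary feedback law with
\begin{equation}\label{class}
 |\Gamma(t,x;\mu)-\Gamma(t,x;\eta)|\le L\,W(\mu,\eta).
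\end{equation}
It need only be measurable in $(t,x)$. The process $X$ and the operator $\DD$ refer to the game in which all players use $\Gamma$, and $\epsilon_N=\epsilon_N(\Gamma)$. Put
\[
 G(t,\xb)=\EE_{t,\xb}F(\mu_{X_T}),\qquad u^*(t,\xb)=\big((e_1,\mu_{\xb})_+,\ \tfrac1{16}e^{t-T}G(t,\xb)\big).
\]

\begin{lemma}\label{response}
In both games there are functions $r_i\ge0$ with $\EE\int_0^Tr_i(t,X_t)^2dt\le2\epsilon_N$ such that, for all $t$ and $\xb$,
\[
 |\Gamma(t,x_i;\mu_{\xb})-u^*(t,\xb)|\le C/N+r_i(t,\xb).
\]
\end{lemma}

\begin{proof}
By symmetry let $i=1$. Let $g$ solve $\DD g=-\frac12|u^*|^2$ with $g(T)=0$. Lemma \ref{linear} gives $\Norm{\Delta_jG}\le C/N$, and then $\Norm{\Delta_jg}\le C/N$, for all $j$ including $j=1$. Put $\phi=e^{t-T}e_3(x_1)G+g$, and let $\DD^u$ be the operator obtained from $\DD$ when player 1 uses the control $u$. Since $\DD G=0$ and $\Ab[u]e_3=u_2/16-e_3$,
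\[
 \DD^u\phi+J(\mu_{\xb},u)=u_1(e_1,\mu_{\xb})+u_2u_2^*-\tfrac12|u|^2-\tfrac12|u^*|^2+O(1/N),
\]
uniformly in $t,\xb,u$. The main term has maximum $0$ over $U$, attained at $u^*$. As $\phi(T)=V^T$, Dynkin's formula gives $|\hat v-\phi|\le C/N$. Hence $\hat p=(0,u_2^*)+O(1/N)$ and $\hat\gamma=u^*+O(1/N)$. Take $r_1=|\Gamma-\hat\gamma|$. By strong concavity the integrand in (\ref{regret}) is at least $r_1^2/2$.
\end{proof}

In Game I the constraint $u_1\ge0$ turns the centred fluctuations of $(e_1,\mu_{X_t})$ into a positive drift of $(e_2,\mu_{X_t})$. A good law has to anticipate this drift, whose size depends on $N$.

\begin{lemma}\label{bias}
In Game I there are functions $\theta_N$ and $R\ge r_1$ such that $\EE\int_0^1R(t,X_t)^2dt\le8\epsilon_N$ and
\[
 |\Gamma_2(t,x_1;\mu_{\xb})-\theta_N(t,\xb)|\le|(e_1,\mu_{\xb})|+|(e_2,\mu_{\xb})|+C/N+R(t,\xb).
\]
Moreover $0\le\theta_N\le C_0N^{-1/2}$, and $\theta_N\ge c_0N^{-1/2}$ for $t\le\frac12$, with absolute constants $0<c_0\le1\le C_0$.
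\end{lemma}

\begin{proof}
Start $X$ from $(t,\xb)$. Whatever the controls are, $(e_1,\mu_{X_s})$ has drift $-(e_1,\mu_{X_s})$. Therefore
\[
 (e_1,\mu_{X_s})=e^{t-s}(e_1,\mu_{\xb})+\xi_s,\qquad\xi_s=\int_t^se^{r-s}d\mathcal M_r,
\]
for a martingale $\mathcal M$. Its jumps have size at most $2/N$ and occur at rate $N$. Its predictable quadratic variation grows at a rate between $1/(4N)$ and $4/N$, because $\int(e_1-a)^2d\nu\ge\frac14$ for every real $a$. The Burkholder--Davis--Gundy inequality bounds $\EE\xi_s^4$ by an absolute multiple of $N^{-2}$. Since $\EE\xi_s=0$, H\"older's inequality gives
\[
 2\,\EE(\xi_s)_+=\EE|\xi_s|\ge(\EE\xi_s^2)^{3/2}(\EE\xi_s^4)^{-1/2}.
\]
For $s-t\ge\frac14$ this is at least an absolute positive multiple of $N^{-1/2}$. Also $\EE|\xi_s|\le2N^{-1/2}$ for all $s$. So
\[
 \theta_N(t,\xb)=\frac{e^{t-1}}{256}\int_t^1e^{s-1}\,\EE_{t,\xb}(\xi_s)_+\,ds
\]
has the stated bounds. The drift of $(e_2,\mu_{X_s})$ gives
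\[
 G(t,\xb)=e^{t-1}(e_2,\mu_{\xb})+\frac1{16}\,\EE_{t,\xb}\int_t^1e^{s-1}\frac1N\sum_i\Gamma_1(s,X^i_s;\mu_{X_s})\,ds.
\]
We apply Lemma \ref{response} to $\Gamma_1$ in this formula, and to $\Gamma_2(t,x_1;\mu_{\xb})$. This proves the asserted inequality with
\[
 R(t,\xb)=r_1(t,\xb)+\EE_{t,\xb}\int_t^1\frac1N\sum_ir_i(s,X_s)\,ds.
\]
The bound on $R$ follows from Jensen's inequality and the Markov property.
\end{proof}

The next lemma is the only place where we use that $\Gamma$ is the same for all $N$.

\begin{lemma}\label{onelaw}
Fix $\rho\in\pset$ and positive sequences $a_N,b_N\to0$. Suppose that for large $N$ there are a set $A_N\subset E^N$ and a function $R\ge0$ with $\EE\int_0^TR(t,X_t)^2dt\le8\epsilon_N$ such that
\begin{equation}\label{window}
 2a_N-R(t,\xb)\le\Gamma_2(t,x_1;\rho)\le b_N+R(t,\xb)\qquad(t\le T/2,\ \xb\in A_N).
\end{equation}
Then there are sets $B_N\subset[0,T/2]\times E$ with $|B_N|\to0$ such that, for large $N$,
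\begin{equation}\label{core}
 8\epsilon_N\ge a_N^2\int_0^{T/2}\PP\big(X_t\in A_N,\ (t,X^1_t)\notin B_N\big)\,dt.
\end{equation}
If $A_N\supset E\times A_N'$, then $\epsilon_N\ge\frac T{32}a_N^2e^{-N}|A_N'|$ for large $N$.
\end{lemma}

\begin{proof}
Let $B_N=\{(t,x):t\le T/2,\ 0<\Gamma_2(t,x;\rho)\le a_N+b_N\}$. Every point lies in only finitely many of these sets, so $|B_N|\to0$. If $t\le T/2$, $\xb\in A_N$ and $(t,x_1)\notin B_N$, then (\ref{window}) forces $R(t,\xb)\ge a_N$. This proves (\ref{core}). Independently of the initial state, no player jumps with probability at least $e^{-N}$. Hence the law of $X_t$ dominates $e^{-N}d\xb$, which gives the last assertion.
\end{proof}

\begin{theorem}\label{lower}
For each $d\ge2$ there is a constant $c_d>0$ such that the following holds for every $L\ge0$ and every feedback law $\Gamma$ satisfying (\ref{class}).

i) In Game I with $d=1$, $\ \liminf_{N\to\infty}N\epsilon_N(\Gamma)>0$.

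ii) In Game I with $d=2$, and in Game II with $d\ge3$,
\[
 \epsilon_N(\Gamma)\ge\Big(\frac{c_d}{1+L}\Big)^{dN}\qquad\text{for all }N\ge N_0(\Gamma).
\]

iii) In Game I, in every dimension, $\ \liminf_{N\to\infty}N\epsilon_N(\Gamma_\infty)>0$.
\end{theorem}

\begin{proof}
We begin with Game I. Let $\rho$ be a measure whose first marginal is uniform. Then $|(e_1,\mu)|+|(e_2,\mu)|\le20\,W(\mu,\rho)$. Put
\[
 \delta=\frac{c_0}{8(L+20)},\qquad A_N=\{\xb:W(\mu_{\xb},\rho)\le2\delta N^{-1/2}\}.
\]
By Lemma \ref{bias} and (\ref{class}), condition (\ref{window}) holds for large $N$ with $a_N=\frac14c_0N^{-1/2}$ and $b_N=2C_0N^{-1/2}$.

\emph{The case $d=1$.}
Here $\rho$ is the Lebesgue measure, and $W$ is the $L^1$-distance of distribution functions. By Donsker's theorem, $\sqrt N\,W(\mu_{X_0},\rho)$ converges in law to the $L^1$-norm of a Brownian bridge. That norm is less than $\delta$ with positive probability. So there is $p>0$ such that, for large $N$,
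\[
 \PP\big(W(\mu_{X_0},\rho)\le\delta N^{-1/2}\big)\ge2p.
\]
We show that a part of this probability persists for a fixed time. It suffices to consider those $N$ for which $\epsilon_N\le1/N$.

For $z\in[0,1]$, the process $\mu_{X_t}([0,z])$ has a martingale part of variance at most $t/N$. Its drift is bounded in absolute value by $|\mu_{X_t}([0,z])-z|+\frac1N\sum_i|\Gamma(t,X^i_t;\mu_{X_t})|$. Put $\psi(t)=\EE W(\mu_{X_t},\mu_{X_0})$. Integration over $z$ and exchangeability give
\[
 \psi(t)\le\sqrt{t/N}+\int_0^t\EE\big[W(\mu_{X_s},\rho)+|\Gamma(s,X^1_s;\mu_{X_s})|\big]ds.
\]
By Lemmas \ref{response} and \ref{bias},
\[
 |\Gamma(s,x_1;\mu_{\xb})|\le C\big(W(\mu_{\xb},\rho)+N^{-1/2}\big)+2R(s,\xb).
\]
Furthermore $\EE W(\mu_{X_s},\rho)\le\psi(s)+N^{-1/2}$ and $\EE\int_0^tR\,ds\le\sqrt{8t/N}$. Gronwall's lemma yields $\psi(t)\le C\sqrt{t/N}$. By Markov's inequality there is $\tau\in(0,\frac12]$, independent of $N$, such that $\PP(X_t\in A_N)\ge p$ for $t\le\tau$. The law of $X^1_t$ has a density bounded by $3$. So (\ref{core}) gives
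\[
 8\epsilon_N\ge\frac{c_0^2}{16N}\big(p\tau-3|B_N|\big),
\]
which proves i).

The data of Game I and the law $\Gamma_\infty$ involve only first coordinates. The gap of $\Gamma_\infty$ in dimension $d$ is therefore at least its gap in dimension one, and iii) follows.

\emph{The case $d=2$.}
Let $\rho$ be uniform on the strip $[0,1]\times[0,\sigma]$, where $\sigma=\delta^2/8$, and let $n=N-1$. Divide the strip into $k=\lceil\sqrt{\sigma n}\rceil$ equal horizontal rows. Run through them in alternating directions, and cut the resulting ribbon into $n$ pieces of equal area. For large $N$ each piece has diameter at most
\[
 \max\{k/n,\,2\sigma/k\}\le2\sqrt{\sigma/n}\le\delta N^{-1/2}.
\]
Let $A_N'$ be the set of $(x_2,\dots,x_N)$ with one point in each piece. On $E\times A_N'$ we have $W(\mu_{\xb},\rho)\le\delta N^{-1/2}+1/N$, so $E\times A_N'\subset A_N$ for large $N$. Moreover
\[
 |A_N'|=n!\,(\sigma/n)^n\ge(\sigma/e)^N.
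\]
Since $\sigma$ is at least an absolute positive multiple of $(1+L)^{-2}$, Lemma \ref{onelaw} gives the assertion.

\emph{The case $d\ge3$.}
We turn to Game II and first bound $G$ from below. Let $S$ be the set of players whose first coordinate at time $T$ is at least $\frac34$. Let $h=\frac12(4N)^{-1/d}$, which is at most $\frac14$ for large $N$. The function $f=(h-\dist(\cdot,\{X^j_T:j\in S\}))_+$ belongs to $\mathcal G$, and hence
\[
 F(\mu_{X_T})\ge\frac{h\,\#S}N-2h(2h)^d\,\#S=\frac{h\,\#S}{2N}.
\]
Each jump lands in $\{x^{(1)}\ge\frac34\}$ with probability at least $\frac18$. So $\EE_{t,\xb}\#S\ge N(1-e^{-T/2})/8$ for $t\le T/2$. It follows that $u_2^*(t,\xb)\ge4a_N$ for $t\le T/2$, where $a_N=c_1N^{-1/d}$ and $c_1>0$ depends only on $d$.

Next we bound $G$ from above when $x_2,\dots,x_N\in[0,\frac12]^d$. For $f\in\mathcal G$ we then have $(f,\mu_{\xb})\le1/N$. The drift of $(f,\mu_{X_s})$ is at most $\frac32\int f\,dx-(f,\mu_{X_s})$. Therefore
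\[
 (f,\mu_{X_T})-2\int f\,dx\le1/N+\xi^f,
\]
where the martingale term satisfies $\EE(\xi^f)^2\le1/N$. By the Arzel\`a--Ascoli theorem, $\mathcal G$ has for every $\eta>0$ a finite $\eta$-net, of cardinality $n_\eta$ say. So $G\le3\eta+1/N+n_\eta N^{-1/2}$. Thus $G\to0$ as $N\to\infty$, uniformly in $t$ and in these configurations.

Let $\rho$ be uniform on $[0,\sigma]^d$, where $\sigma\le\frac12$. Let $A_N'$ be the set of $(x_2,\dots,x_N)$ with all entries in this cube whose empirical measure is within $C_4\sigma N^{-1/d}$ of $\rho$. By Remark \ref{sampling}, scaling and Markov's inequality, we can choose $C_4$, depending only on $d$, so that
\[
 |A_N'|\ge\tfrac12\sigma^{d(N-1)}.
\]
Take $\sigma=\min\{\frac12,c_1/C_4\}/(1+L)$ and $A_N=E\times A_N'$. On $A_N$ we have $LW(\mu_{\xb},\rho)\le a_N+L/N$. Since $1/N=o(a_N)$, Lemma \ref{response} and the two bounds on $G$ give (\ref{window}) for large $N$, with $R=r_1$ and some $b_N\to0$. Lemma \ref{onelaw} completes the proof.
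\end{proof}

\section{Appendix}

We prove the three facts on empirical measures which were used in Sections 4 and 5. The first one selects a representative subgroup. Sorting along a space-filling curve for this purpose is familiar from resampling algorithms \cite{GCW}.

\begin{lemma}\label{thinning}
For $\yb\in E^M$ and $1\le\ell\le M$ there is a set $I$ of $\ell$ indices with $W(\mu^I_{\yb},\mu_{\yb})\le C\ell^{-1/d}$.
\end{lemma}

\begin{proof}
The Hilbert curve $\varphi:[0,1]\to E$ is onto and H\"older continuous with exponent $1/d$. After renumbering, $y_j=\varphi(s_j)$ with $0=s_0\le s_1\le\dots\le s_M$. Put $S(r)=s_{\lceil rM\rceil}$ and $I=\{\lceil aM/\ell\rceil:1\le a\le\ell\}$. These $\ell$ indices are distinct.

For $r$ uniform on $(0,1]$, the points $\varphi(S(r))$ and $\varphi(S(\lceil r\ell\rceil/\ell))$ have laws $\mu_{\yb}$ and $\mu^I_{\yb}$. By monotonicity,
\[
 \int_0^1|S(\lceil r\ell\rceil/\ell)-S(r)|\,dr\le\frac1\ell\sum_{a=1}^\ell\Big(S\big(\tfrac a\ell\big)-S\big(\tfrac{a-1}\ell\big)\Big)\le\frac1\ell.
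\]
The H\"older bound and Jensen's inequality give the result.
\end{proof}

\begin{definition}\label{spread}
A configuration $\yb\in E^M$, $M\ge2$, is $\kappa$-spread if for every integer $1\le\ell\le M/2$ at least $M/2$ indices $j$ satisfy
\begin{equation}\label{uncrowded}
 \#\{i:|y_i-y_j|\le\kappa\ell^{-1/d}\}\le\frac M{2\ell}.
\end{equation}
\end{definition}

\begin{lemma}\label{volume}
The configurations in $E^M$ which are not $\kappa$-spread form a set of Lebesgue measure at most $(2^{12}\kappa)^{dM/4}$.
\end{lemma}

\begin{proof}
We may assume that $8(2\kappa)^d\le1$. Let the $y_j$ be independent and uniform. Fix $\ell$, and put $r=\kappa\ell^{-1/d}$ and $n=\lfloor M/(2\ell)\rfloor\ge M/(4\ell)$. If $j$ violates (\ref{uncrowded}), at least $n$ other points lie within distance $r$ of $y_j$. So at least $n/2$ of them have a smaller index, or at least $n/2$ have a larger one. If more than $M/2$ indices violate (\ref{uncrowded}), one of these two alternatives occurs for more than $M/4$ indices.

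Given $y_1,\dots,y_{j-1}$, the set of points within distance $r$ of at least $n/2$ of them has volume at most $2M(2r)^d/n\le8(2\kappa)^d$. By successive conditioning, the first alternative holds on a prescribed set of more than $M/4$ indices with probability at most $(8(2\kappa)^d)^{M/4}$. The second alternative is symmetric. Summing over the alternatives, the index sets and $\ell$ gives the bound
\[
 M2^M\big(8(2\kappa)^d\big)^{M/4}\le(2^{12}\kappa)^{dM/4}.\qedhere
\]
\end{proof}

The last lemma says that a spread configuration reveals its size to a Lipschitz function. We use a randomly shifted grid, a standard tool for transport distances \cite{IT}, and the fact that a small multiple of $1/M$ cannot be too close to a multiple of $1/N$.

\begin{lemma}\label{separation}
Let $\yb\in E^M$ be $\kappa$-spread, $1\le N<M$ and $\ell=\min\{N,M-N\}$. Then for every $\xb\in E^N$
\[
 W(\mu_{\xb},\mu_{\yb})\ge\frac\kappa{4d}\,\frac{\ell^{1-1/d}}N.
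\]
\end{lemma}

\begin{proof}
Partition $\RR^d$ into cubes $Q$ of side $r=\kappa\ell^{-1/d}$, shifted uniformly at random. Two points at distance $\delta$ fall into different cubes with probability at most $d\delta/r$. Applied to an optimal coupling, this gives
\begin{equation}\label{grid}
 \EE\sum_Q|\mu_{\xb}(Q)-\mu_{\yb}(Q)|\le\frac{2d}r\,W(\mu_{\xb},\mu_{\yb}).
\end{equation}
Consider a cube which contains a point $y_j$ satisfying (\ref{uncrowded}). If it contains $a$ points of $\yb$ and $b$ points of $\xb$, then $a\ell/M\le\frac12$. Since $N\equiv\pm\ell$ modulo $M$,
\[
 \Big|\frac aM-\frac bN\Big|\ge\frac1N\dist\Big(\frac{aN}M,\mathbb Z\Big)=\frac1N\dist\Big(\frac{a\ell}M,\mathbb Z\Big)=\frac{a\ell}{NM}.
\]
Together these cubes contain at least $M/2$ points of $\yb$. So for every shift the sum in (\ref{grid}) is at least $\ell/(2N)$, and the assertion follows.
\end{proof}

\begin{thebibliography}{99}

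\bibitem{BHK} R. Basna, A. Hilbert, V. N. Kolokoltsov, An approximate Nash equilibrium for pure jump Markov games of mean-field-type on continuous state space, arXiv:1605.05073.

\bibitem{BC} E. Bayraktar, A. Cohen, Analysis of a finite state many player game using its master equation, arXiv:1707.02648.

\bibitem{Car} P. Cardaliaguet, Notes on mean field games (from P.-L. Lions' lectures at the Coll\`ege de France), 2013.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press, 2019.

\bibitem{CF} A. Cecchin, M. Fischer, Probabilistic approach to finite state mean field games, arXiv:1704.00984.

\bibitem{CP} A. Cecchin, G. Pelino, Convergence, fluctuations and large deviations for finite state mean field games via the master equation, arXiv:1707.01819.

\bibitem{CR} M. Cirant, D. F. Redaelli, A priori estimates and large population limits for some nonsymmetric Nash systems with semimonotonicity, arXiv:2406.10822.

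\bibitem{DT} M. F. Djete, N. Touzi, On approximate Nash equilibria in mean field games, arXiv:2601.20910.

\bibitem{Du} R. M. Dudley, The speed of mean Glivenko--Cantelli convergence, \emph{Ann. Math. Statist.} 40 (1969), 40--50.

\bibitem{FG} N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, \emph{Probab. Theory Related Fields} 162 (2015), 707--738.

\bibitem{GCW} M. Gerber, N. Chopin, N. Whiteley, Negative association, ordering and convergence of resampling methods, \emph{Ann. Statist.} 47 (2019), 2236--2260.

\bibitem{GMS} D. A. Gomes, J. Mohr, R. R. Souza, Continuous time finite state mean field games, \emph{Appl. Math. Optim.} 68 (2013), 99--143.

\bibitem{HHL} J. Han, R. Hu, J. Long, A class of dimension-free metrics for the convergence of empirical measures, arXiv:2104.12036.

\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

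\bibitem{HY} M. Huang, X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria, arXiv:2107.09168.

\bibitem{IT} P. Indyk, N. Thaper, Fast image retrieval via embeddings, \emph{3rd International Workshop on Statistical and Computational Theories of Vision}, 2003.

\bibitem{JM} J. Jackson, A. R. M\'esz\'aros, Unconditional well-posedness of the master equation for monotone mean field games of controls, arXiv:2601.22845.

\bibitem{KLY} V. N. Kolokoltsov, J. Li, W. Yang, Mean field games and nonlinear Markov processes, arXiv:1112.3744.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{McS} E. J. McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{MZ} C. Mou, J. Zhang, Wellposedness of second order master equations for mean field games with nonsmooth data, arXiv:1903.09907.

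\bibitem{Pl} S. R. Pliska, Controlled jump processes, \emph{Stochastic Process. Appl.} 3 (1975), 259--282.

\bibitem{Sz} A.-S. Sznitman, Topics in propagation of chaos, Lecture Notes in Math. 1464, Springer, 1991, 165--251.

\end{thebibliography}

\end{document}
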